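\documentclass[letterpaper]{article}

\usepackage{times}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact Weakly Feasible Bound for\\ Generalized Second Price Auction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The weakly feasible condition is the standard tool for bounding the pure Price of Anarchy (POA) of the Generalized Second Price auction (GSP) with conservative advertisers. The best bound it can give was known to lie between about 1.269 and 1.282. We determine this bound for every number $n\geq2$ of ad slots: (1) it is the maximum of an explicit rational function, and is attained by the zigzag permutation $(2,4,1,6,3,\dots)$; (2) it increases strictly with $n$, and its limit lies in $(1.2726,1.2727]$. The same numbers are the exact pure POA of GSP when conservative advertisers may bid separately for each slot.
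\end{abstract}

\section{Introduction}
In the Generalized Second Price auction (GSP), a search engine ranks advertisers by their bids, gives slots with higher click-through rate (CTR) to higher bidders, and charges each of them the next bid per click. Its pure Nash equilibria may misplace advertisers even if all of them are conservative, that is, never bid above their values. The pure Price of Anarchy (POA) measures the resulting loss of welfare.

Paes Leme and Tardos \cite{PT} showed that every equilibrium ranking satisfies a system of inequalities that does not mention bids, the \emph{weakly feasible condition}. Let $W_n$ be the worst inefficiency of a weakly feasible ranking with $n$ slots. They proved $W_2=1.25$ and $W_n\leq1.619$. Caragiannis et al.\ \cite{CKKK,C7} lowered the general bound to $(61+7\sqrt{217})/128\approx1.282$. For three slots, both $W_3$ and the pure POA are about $1.25913$ \cite{C7,LP}, and Lucier and Paes Leme \cite{LP} conjectured that further slots do not raise the pure POA. Ding, Wu, Qin and Liu \cite{DWQL} observed that the condition is too weak to prove this, and reported a weakly feasible example with four slots and inefficiency $1.269$. Their example raises the question of how strong the condition really is. To our knowledge, $W_n$ has not been determined for any $n\geq4$.

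We determine $W_n$ for all $n\geq2$. Section 3 constructs a family of zigzag instances, and Section 4 proves that no weakly feasible instance is worse than the worst of them. It follows that
\[
W_2<W_3<W_4<\cdots,\qquad 1.2726<\lim_{n\to\infty}W_n\leq1.2727 .
\]
In particular, no fixed number of slots contains the worst case.

These numbers are also the pure POA of an auction. Milgrom \cite{M} and D\"utting, Fischer and Parkes \cite{DFP} view GSP as a simplification of an \emph{expressive GSP}, which takes one bid per slot. With conservative advertisers, the equilibrium rankings of expressive GSP are exactly the weakly feasible ones (Lemma \ref{lem:expr}), so we obtain its exact pure POA for every $n$. For ordinary GSP our results give an upper bound only.

\section{Preliminaries}
There are $n\geq2$ slots with CTRs $\alpha_1\geq\cdots\geq\alpha_n>0$ and $n$ advertisers with values per click $v_1\geq\cdots\geq v_n>0$. A permutation $\pi$ puts advertiser $\pi(i)$ in slot $i$. Its \emph{inefficiency} is $\sum_i\alpha_iv_i/\sum_i\alpha_iv_{\pi(i)}$. It is \emph{weakly feasible} \cite{PT} if
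\begin{equation}\label{eq:wf}
\alpha_iv_{\pi(j)}\leq\alpha_iv_{\pi(i)}+\alpha_jv_{\pi(j)}\qquad\text{for all }i,j .
\end{equation}
The inequality holds automatically unless $\alpha_i>\alpha_j$ and $v_{\pi(j)}>v_{\pi(i)}$. The \emph{weakly feasible bound} $W_n$ is the supremum of the inefficiency over all $\boldsymbol{\alpha},\boldsymbol{v},\pi$ satisfying (\ref{eq:wf}). Allowing zero CTRs or values would not change $W_n$, since adding $\varepsilon>0$ to all CTRs and values preserves (\ref{eq:wf}).

In expressive GSP \cite{DFP,M}, the advertisers simultaneously submit bids per click, $b_{ij}$ being the bid of advertiser $i$ for slot $j$. Slots are allocated in the order $1,\dots,n$. Slot $j$ goes to the remaining advertiser with the highest bid for it, with ties broken by a fixed priority order. She pays the second highest remaining bid for that slot per click (zero if there is none) and leaves. Her utility is $\alpha_j$ times her value minus her payment. Advertisers are conservative: $0\leq b_{ij}\leq v_i$. Ordinary GSP is the restriction to bids that do not depend on $j$. The pure POA of either auction is the supremum of the inefficiency over all instances and their pure Nash equilibria.

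The next lemma combines the deviation argument of \cite{PT} with zero-revenue equilibria of the kind used in \cite{M}.

\begin{lemma}\label{lem:expr}
A permutation arises in a pure Nash equilibrium of expressive GSP with conservative advertisers if and only if it is weakly feasible.
\end{lemma}
\begin{proof}
Let $\pi$ arise in an equilibrium, and let $i<j$ and $v_{\pi(j)}>v_{\pi(i)}$. If advertiser $\pi(j)$ raises her bid for slot $i$ to her value, she wins it at a price of at most $v_{\pi(i)}$. Thus $\alpha_jv_{\pi(j)}\geq\alpha_i(v_{\pi(j)}-v_{\pi(i)})$, which is (\ref{eq:wf}).

Conversely, let $\pi$ be weakly feasible, and let each $\pi(j)$ bid her value for slot $j$ and zero elsewhere. The outcome is $\pi$ at zero prices. By deviating, $\pi(j)$ gets either a slot $i\geq j$, or a slot $i<j$ at price $v_{\pi(i)}$. The first is no improvement, and by (\ref{eq:wf}) neither is the second.
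\end{proof}

\section{Zigzag Instances}
We parametrize our instances by the welfare contributions $s_1\geq\cdots\geq s_n>0$ of the advertisers. Put $s_{n+1}=0$ and $m_k=s_k+s_{k+1}$, and define
\begin{equation}\label{eq:R}
F(\boldsymbol{s})=m_1+\sum_{k=1}^{n-1}\frac{s_km_{k+1}}{m_k},\qquad
R_n=\sup_{s_1\geq\cdots\geq s_n>0}\frac{F(\boldsymbol{s})}{s_1+\cdots+s_n}.
\end{equation}

\begin{theorem}\label{thm:low}
For every $n\geq2$, we have $W_n\geq R_n$, and the supremum in (\ref{eq:R}) is attained. Moreover, $1.25=R_2<R_3<\cdots$, every $R_n$ is at most $1.2727$, and $R_{10}>1.2726$.
\end{theorem}
\begin{proof}
\emph{First, we construct the instances.} Let $t_1=1$ and $t_{k+1}=m_k/t_k$. Represent each assignment of an advertiser to a slot by a point (CTR, value), and take the points
\[
P_k=(t_k,\;s_k/t_k)\quad\text{for odd }k,\qquad P_k=(s_k/t_k,\;t_k)\quad\text{for even }k .
\]
We call $t_k$ the \emph{head} and $s_k/t_k$ the \emph{tail} of $P_k$. The welfare of this assignment is $\sum_ks_k$. We have
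\[
\frac{t_{k+2}}{t_k}=\frac{m_{k+1}}{m_k}\leq1,\qquad
\frac{s_{k+2}}{t_{k+2}}=\frac{t_{k+1}s_{k+2}}{m_{k+1}}\leq\frac{t_{k+1}}2\leq\frac{t_{k+1}s_k}{m_k}=\frac{s_k}{t_k}.
\]
So points of equal parity are ordered coordinatewise, and they satisfy (\ref{eq:wf}).

For $i<j$ of opposite parity, (\ref{eq:wf}) requires that both $t_it_j$ and $s_is_j/(t_it_j)$ be at most $s_i+s_j$. The second number is at most $s_i$, since $s_j/t_j\leq s_{i+1}/t_{i+1}\leq t_i$. The first equals $s_i+s_j$ when $j=i+1$, and inductively
\[
t_it_{j+2}\leq(s_i+s_j)\frac{s_{j+1}+s_{j+2}}{s_j+s_{j+1}}\leq s_i+s_{j+2},
\]
where the last step is equivalent to $(s_i-s_{j+1})(s_j-s_{j+2})\geq0$. Hence the assignment is weakly feasible.

Now rematch CTRs and values as follows:
\begin{itemize}
\item the head of $P_1$ with the head of $P_2$;
\item the tail of $P_k$ with the head of $P_{k+2}$, for $1\leq k\leq n-2$;
\item the tail of $P_{n-1}$ with the tail of $P_n$.
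\end{itemize}
Each pair consists of one CTR and one value, and the $n$ products are the $n$ terms of $F(\boldsymbol{s})$. Therefore $W_n\geq R_n$.

\emph{Second, we rewrite $F$ as a recursion.} Fix a number $r$ and put $\rho=r-1$. Let $z_k=s_{k+1}/m_k$. Then $z_n=0$, and $(z_1,\dots,z_{n-1})$ ranges over all of $(0,\frac12]^{n-1}$. Define $h_n=r$ and
\begin{equation}\label{eq:h}
h_k=\frac{1-z_k-z_{k+1}(r-h_{k+1})}{1-z_{k+1}}\qquad(1\leq k<n).
\end{equation}
Multiplying by $s_{k+1}=m_{k+1}(1-z_{k+1})$ gives $s_{k+1}h_k=s_km_{k+1}/m_k-rs_{k+2}+s_{k+2}h_{k+1}$. Summing over $k$, we get
\begin{equation}\label{eq:tel}
F(\boldsymbol{s})-r\sum_ks_k=m_1(z_1h_1-\rho).
\end{equation}

\emph{Third, we prove $R_n\leq1.2727$.} Take $r=1.2727$, and put
\[
d_k=r-h_k,\qquad e_k=\rho-z_kh_k,\qquad \psi(d)=0.0011+0.527d+0.22d^2 .
\]
We show by downward induction that $d_k\geq0$, $e_k\geq0$ and $z_k\leq\psi(d_k)$. By (\ref{eq:tel}), the inequality $e_1\geq0$ is the desired bound. All three statements hold for $k=n$.

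Assume them for $k+1$, and write $u=z_{k+1}$ and $e=e_{k+1}=\rho-u(r-d_{k+1})$. We claim that
\begin{align}
r(1-u)-e=1-ud_{k+1}&\leq2\sqrt{\rho(1-u)},\label{eq:A}\\
0.88\,(e+0.0011)&\geq\max\{0.473-u,\,0\}^2.\label{eq:B}
\end{align}
If $u\leq0.0011$, these follow from $4\rho(1-u)>1$ and $e>0.27$. Otherwise $u=\psi(d)$ for some $0<d\leq d_{k+1}$, and $d<0.73$ because $u\leq\frac12$. With $\tau=d-0.3$ we have $|\tau|\leq0.43$, and
\begin{align*}
4\rho(1-u)-(1-ud)^2={}&0.00006311-0.00589478\tau+0.99025611\tau^2\\
&-0.129843\tau^3-0.691373\tau^4-0.319\tau^5-0.0484\tau^6\\
\geq{}&0.00006-0.006|\tau|+0.77\tau^2>0 .
\end{align*}
This proves (\ref{eq:A}). For $u\geq0.473$, (\ref{eq:B}) follows from $e\geq0$. For $u<0.473$ we have $d<0.7$, so $\theta=d-0.45$ lies in $[-0.45,0.25]$, and
\begin{align*}
&0.88\,\bigl(\rho-u(r-d)+0.0011\bigr)-(0.473-u)^2\\
&\quad=0.0000275472-0.0002286\theta+(0.03678828-0.1254\theta-0.0484\theta^2)\theta^2\\
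&\quad\geq0.000027-0.00023|\theta|+0.0024\theta^2>0 .
\end{align*}
This proves (\ref{eq:B}). In both calculations the last quadratic has negative discriminant.

By (\ref{eq:h}), $(1-u)d_k=z_k+e$, so $d_k\geq0$. By (\ref{eq:B}),
\[
z_k-\psi(d_k)=(0.473-u)d_k-0.22d_k^2-(e+0.0011)\leq0 .
\]
By (\ref{eq:A}),
\[
e_k=\rho-z_k\frac{r(1-u)-e}{1-u}+\frac{z_k^2}{1-u}\geq\Bigl(\sqrt\rho-\frac{z_k}{\sqrt{1-u}}\Bigr)^2\geq0 .
\]
This completes the induction.

\emph{Finally, we prove the remaining claims.} For $n=2$ the ratio in (\ref{eq:R}) is $1+s_1s_2/(s_1+s_2)^2$, so $R_2=1.25$. The function $F$ extends continuously to vectors with trailing zeros, and such zeros do not affect its value. So the ratio has a maximum on the compact set $s_1\geq\cdots\geq s_n\geq0$, $\sum_ks_k=1$. A maximizer has at least two positive entries, since a single one gives ratio $1$.

If a vector has $j\geq2$ positive entries, appending $s_{j+1}=\varepsilon$ raises $F$ by
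\[
\frac{s_{j-1}}{m_{j-1}}\,\varepsilon+\frac{s_j}{s_j+\varepsilon}\,\varepsilon\geq\Bigl(\frac32-o(1)\Bigr)\varepsilon .
\]
Since the ratio is below $\frac32$, it strictly increases for small $\varepsilon$. Thus a maximizer has no zero entry, and $R_n<R_{n+1}$.

The vector $\boldsymbol{s}=(5000,4500,1000,500,165,70,26,10,4,1)$ has sum $11276$ and $F(\boldsymbol{s})>14350$. Hence $R_{10}>1.2726$.
\end{proof}

\noindent\textbf{Example} After rescaling, $\boldsymbol{s}=(53,47,9,5)$ gives
\[
\boldsymbol{\alpha}=(1,\,0.56,\,0.47,\,0.2),\qquad\boldsymbol{v}=(1,\,0.53,\,0.25,\,9/56),\qquad\pi=(2,4,1,3).
\]
Its welfare is $1.14$ and its inefficiency exceeds $1.2688$.

\medskip
\noindent\emph{Remark}: These vectors nearly coincide with those of \cite{DWQL}. The permutation printed there is $(2,3,1,4)$, for which their vectors have inefficiency about $1.236$. We believe that $(2,4,1,3)$ was intended, so the four-slot instance should be credited to \cite{DWQL}. The instances with two and three slots go back to \cite{PT} and \cite{C7,LP}.

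\section{Weakly Feasible Bound for Every $n$}
For $1\leq k\leq n$, write $k^-=\max\{k-1,1\}$ and $k^+=\min\{k+1,n\}$. The \emph{zigzag permutation} $\zeta_n$ maps $k^-$ to $k^+$ for odd $k$, and $k^+$ to $k^-$ for even $k$. Thus
\[
\zeta_3=(2,3,1),\quad\zeta_4=(2,4,1,3),\quad\zeta_5=(2,4,1,5,3),\quad\zeta_6=(2,4,1,6,3,5).
\]

\begin{theorem}\label{thm:main}
For every $n\geq2$, we have $W_n=R_n$, and this value is attained by an instance with permutation $\zeta_n$. Consequently, the pure POA of expressive GSP with $n$ slots and $n$ conservative advertisers equals $R_n$. It increases strictly with $n$ to a limit in $(1.2726,1.2727]$.
\end{theorem}

The bound $1.282$ was obtained in \cite{CKKK,C7} by induction on the number of advertisers. We instead scan the ranking from the top, keep the misplaced advertisers in pairs, and give each pair a potential derived from the recursion (\ref{eq:h}). A zigzag has only one pair at a time. A general permutation can have many, and they can exchange members. The main work is to show that these exchanges gain nothing.

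\subsection{The potential}
From now on $r=R_n$ and $\rho=r-1$, so $1.25\leq r<1.273$ by Theorem \ref{thm:low}. For a continuous function $H$ on $[0,1]$, define
\begin{equation}\label{eq:T}
\begin{split}
(TH)(x)&=\max_{0\leq u\leq1/2}\frac{x-u\,(r-H(1-u))}{1-u}\\
&=\max_{0\leq u\leq1/2}\Bigl(r-\frac{1-x+\rho-uH(1-u)}{1-u}\Bigr).
\end{split}
\end{equation}
The operator $T$ is monotone, commutes with pointwise maxima, and uses only the values of $H$ on $[\frac12,1]$. Call $H$ \emph{admissible} if it is continuous and convex, and
\[
H(0)=0,\qquad H(x)\geq x,\qquad H(1)\leq r,\qquad uH(1-u)\leq\rho\ \text{ for }0\leq u\leq\tfrac12 .
\]
For such a function $H(x)/x$ is nondecreasing, so $H(x)\leq rx$. By (\ref{eq:T}), $TH$ then has all the defining properties except possibly the last.

Let $H_0(x)=x$ and $H_{k+1}=TH_k$, so that $H_0\leq H_1\leq\cdots$. By (\ref{eq:h}), the supremum of $h_1$ over $z_2,\dots,z_{n-1}$ is $H_{n-2}(1-z_1)$. As $r=R_n$, (\ref{eq:tel}) gives $zH_{n-2}(1-z)\leq\rho$ on $[0,\frac12]$. Hence $H_0,\dots,H_{n-2}$ are admissible. A direct maximization gives
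\begin{equation}\label{eq:H1}
H_1(x)=1+r-2\sqrt{r-x}\qquad(\tfrac12\leq x\leq1).
\end{equation}

To handle exchanges, we raise these functions near $x=1$. Put $c=15/8$ and $\ell(x)=r-c(1-x)$, and define
\[
J_0=H_0,\qquad J_1=H_1,\qquad J_{k+1}=\max\{TJ_k,\ell\}\quad(k\geq1).
\]
By monotonicity of $T$, we have $J_{k+1}\geq\max\{J_k,TJ_k\}$ for all $k\geq0$.

\begin{lemma}\label{lem:J}
The functions $J_0,\dots,J_{n-2}$ are admissible. For $1\leq k\leq n-2$, all slopes of $J_k$ on $[\frac12,1]$ are at least $\sigma_k=c-r+J_k(\frac12)$.
\end{lemma}
\begin{proof}
First, we show that $T\ell\leq H_3$ on $[\frac12,1]$. By (\ref{eq:H1}), $r-H_1(1-u)=2\sqrt{\rho+u}-1$. This is at most $0.6$ for $u=0.367$, and at most $0.5$ for $u=0.2895$. These two choices in (\ref{eq:T}) give $H_2(\frac56)\geq0.9686$ and $H_2(0.72)\geq0.8096$. The choices $u=\frac16$ and $u=0.28$ then give
\[
H_3(x)\geq1.2x-0.061,\qquad H_3(x)\geq(x-0.13)/0.72 .
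\]
On the other hand, $(T\ell)(x)=\max_u(x-cu^2)/(1-u)$ is at most $y$ whenever $x\leq y-y^2/(4c)$. So its values at $0.5$, $0.64$ and $1$ are at most $0.539$, $0.707$ and $1.2$. Being convex, $T\ell$ lies below the first line on $[0.5,0.64]$ and below the second on $[0.64,1]$.

It follows by induction that $J_k=\max\{H_k,\ell\}$ on $[\frac12,1]$ for all $k\geq2$. Since $u\ell(1-u)\leq r^2/(4c)<\frac14\leq\rho$, the last condition of admissibility holds for $J_k$ when $k\leq n-2$. The other conditions follow by induction, using $\ell(0)<0$ and $\ell(1)=r$.

Second, we bound the slopes. By convexity it suffices to bound the right derivative at $\frac12$. For $k=1$, put $\beta=\sqrt{r-1/2}\geq\sqrt3/2$. The derivative is $1/\beta$, and $\sigma_1=c+1-2\beta$. The claim follows from $2\beta+1/\beta\geq5/\sqrt3>c+1$.

For $k\geq2$, let $f(u)=u(r-J_{k-1}(1-u))$. Its one-sided derivatives on $[0,\frac2{15}]$ are at most $\frac12$. Indeed, for $k=2$ the derivative $2\sqrt{\rho+u}-1+u/\sqrt{\rho+u}$ increases with $u$, and at $u=\frac2{15}$ it is below $0.492$, because the square root lies in $[0.619,0.638]$. For $k\geq3$, the convex function $J_{k-1}$ is at least $\ell$ and equals $\ell$ at $1$. Its slopes are therefore at most $c$, and $f'(u)\leq2cu\leq\frac12$. Consequently,
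\[
\frac{1/2-f(u)}{1-u}=\frac12+\frac{u/2-f(u)}{1-u}
\]
is nondecreasing on $[0,\frac2{15}]$, and the maximum defining $(TJ_{k-1})(\frac12)$ is attained at some $u\geq\frac2{15}$. Since $\ell(\frac12)<\frac12$, the line $x\mapsto(x-f(u))/(1-u)$ supports $J_k$ at $\frac12$. Its slope is at least $\frac{15}{13}$. Admissibility gives $J_k(\frac12)\leq2\rho$, so $\sigma_k\leq\frac78+\rho<\frac{15}{13}$.
\end{proof}

For $0\leq k\leq n-2$, define the symmetric function
\[
G_k(x,y)=\max\{yJ_k(x),\,xJ_k(y)\}.
\]
It equals $yJ_k(x)$ when $x\geq y$, and it is nondecreasing in $k$.

\begin{lemma}\label{lem:G}
Let $0<x\leq p\leq1$, $0<y\leq q\leq1$ and $x+y\geq1$. For $0\leq k\leq n-2$,
\begin{align}
xy\leq G_k(x,y)&\leq r(x+y)-1,\label{eq:G1}\\
p-rx+G_k(x,y)&\leq yJ_{k+1}(p).\label{eq:G2}
\end{align}
If in addition $k\geq1$, then
\begin{equation}\label{eq:G3}
pq+G_k(x,y)\leq yJ_{k+1}(p)+xJ_{k+1}(q).
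\end{equation}
\end{lemma}
\begin{proof}
Write $M=J_k$, $N=J_{k+1}$ and $g(u)=G_k(u,1-u)$. Then $g(u)=g(1-u)$, and $g(u)=uM(1-u)$ for $u\leq\frac12$. In particular $0\leq g\leq\rho$.

Put $u=1-y$. The function $\xi\mapsto G_k(\xi,y)-r\xi$ is convex on $[u,1]$. It equals $g(u)-ru$ at $\xi=u$ and is at most $-ru$ at $\xi=1$. Hence $G_k(x,y)-rx\leq g(u)-ru$. Together with $g\leq\rho$ and $M(x)\geq x$, this proves (\ref{eq:G1}). It also gives
\[
p-rx+G_k(x,y)\leq y\Bigl(r-\frac{1-p+\rho-g(u)}{1-u}\Bigr).
\]
If $u>\frac12$, replacing $u$ by $1-u$ does not decrease the bracket, because the numerator is nonnegative and unchanged. So the bracket is at most $(TM)(p)\leq N(p)$. This proves (\ref{eq:G2}).

For (\ref{eq:G3}), we may assume by symmetry that $x\geq y$. Then $x\geq\frac12$ and $G_k(x,y)=yM(x)$. Choosing $u=1-x/p\in[0,\frac12]$ in (\ref{eq:T}) gives
\[
xN(q)\geq pq-(p-x)\bigl(r-M(x/p)\bigr).
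\]
This settles the case $p=x$. For $p>x$, put $\mu=(N(p)-M(x))/(p-x)$. It remains to prove that
\begin{equation}\label{eq:goal}
r-M(x/p)\leq y\mu .
\end{equation}

Let $\sigma=\sigma_k>0$. The convex function $\max\{M,\ell\}$ lies between $M$ and $N$, and agrees with $M$ at $\frac12$. Let $\mu_0$ be the slope of its chord over $[\frac12,p]$. By convexity $\mu\geq\mu_0$. Moreover, Lemma \ref{lem:J} and the definition of $\sigma$ give
\[
\mu_0\geq\sigma,\qquad(2p-1)\mu_0\geq2\bigl(\ell(p)-M(\tfrac12)\bigr)=2cp-2\sigma .
\]
Adding these inequalities yields $\mu\geq c-\sigma/(2p)\geq c-\sigma x/p$. Now use Lemma \ref{lem:J} on the interval $[x,x/p]$, and then $N(p)\geq\ell(p)$:
\begin{align*}
r-M(x/p)&\leq r-M(x)-\sigma x(1-p)/p\\
&\leq(p-x)\mu+(1-p)(c-\sigma x/p)\\
&\leq(1-x)\mu .
\end{align*}
Since $1-x\leq y$ and $\mu>0$, this proves (\ref{eq:goal}).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
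\begin{proof}
First, we prove $W_n\leq r$. Let $\pi$ be weakly feasible and not the identity. An advertiser $j$ in slot $i$ is \emph{promoted} if $i<j$ and \emph{demoted} if $i>j$. We identify her with the point $(\alpha_i,v_j)$. We perform steps $t=1,\dots,n$, and say that she \emph{opens} at step $\min\{i,j\}$ and \emph{closes} at step $\max\{i,j\}$. Step $t$ thus involves only advertisers $t$ and $\pi(t)$.

Between steps, we keep the open advertisers in pairs of one promoted and one demoted advertiser. If a promoted $L=(A,w)$ and a demoted $U=(a,V)$ are open together, whether paired or not, then $w\leq V$ and $a\leq A$. Also $w/V+a/A\geq1$ by (\ref{eq:wf}). These facts give the hypotheses of Lemma \ref{lem:G} in each case below. Define
\[
\Phi_k(L,U)=AV\,G_k\Bigl(\frac wV,\frac aA\Bigr)=\max\Bigl\{aVJ_k\Bigl(\frac wV\Bigr),\,AwJ_k\Bigl(\frac aA\Bigr)\Bigr\}.
\]
We also keep a counter $k$, initially $n-2$. Let $S_t$ be the welfare under $\pi$ of all advertisers who opened in steps $1,\dots,t$. Using the counter and the pairs after step $t$, put
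\[
\Psi_t=\sum_{i\leq t}\alpha_iv_i-rS_t+\sum_{\text{pairs }(L,U)}\Phi_k(L,U).
\]
We show that $\Psi_t\leq\Psi_{t-1}$. The counter drops by one in Cases 3 and 5 and is otherwise unchanged. Lowering it does not increase the potential of any pair that the step leaves alone. We check at the end that it stays in the range required by Lemma \ref{lem:G}.

\textbf{Case 1}: $\pi(t)=t$. The change in $\Psi$ is $(1-r)\alpha_tv_t<0$.

\textbf{Case 2}: Two advertisers open. They are a promoted $L=(\alpha_t,xv_t)$ and a demoted $U=(y\alpha_t,v_t)$, and we pair them. By (\ref{eq:G1}), the change is $\alpha_tv_t\,(1-r(x+y)+G_k(x,y))\leq0$.

\textbf{Case 3}: One advertiser closes and another opens. Either both are promoted or both are demoted. The two situations are symmetric under exchanging CTRs and values, so suppose that $L=(A,v_t)$ closes and $L'=(\alpha_t,w')$ opens. We pair $L'$ with the former partner $U=(a,V)$ of $L$. Apply (\ref{eq:G2}) with $x=w'/V$, $y=a/\alpha_t$ and $p=v_t/V$, and multiply by $\alpha_tV$:
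\[
\alpha_tv_t-r\alpha_tw'+\Phi_{k-1}(L',U)\leq aVJ_k(v_t/V)\leq\Phi_k(L,U).
\]

\textbf{Case 4}: Two partners close. They are $L=(A,v_t)$ and $U=(\alpha_t,V)$, and $\alpha_tv_t\leq\Phi_k(L,U)$ by (\ref{eq:G1}).

\textbf{Case 5}: Two advertisers from different pairs close. Let $L=(A,v_t)$ have partner $U'=(a',V')$, and let $U=(\alpha_t,V)$ have partner $L'=(A',w')$. We pair $L'$ with $U'$. Since these two stay open, $w'\leq v_t\leq V'$ and $a'\leq\alpha_t\leq A'$. Apply (\ref{eq:G3}) with $x=w'/V'$, $y=a'/A'$, $p=v_t/V'$ and $q=\alpha_t/A'$, and multiply by $A'V'$:
\begin{align*}
\alpha_tv_t+\Phi_{k-1}(L',U')&\leq a'V'J_k(v_t/V')+A'w'J_k(\alpha_t/A')\\
&\leq\Phi_k(L,U')+\Phi_k(L',U).
\end{align*}

Let $n_i$ be the number of steps in Case $i$. These numbers depend only on $\pi$. Every advertiser eventually closes, so $n_2=n_4+n_5$. The last step outside Case 1 is in Case 4, so $n_4\geq1$. Hence $n\geq n_3+2n_5+2$, and the final value of the counter is
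\[
n-2-n_3-n_5\geq n_5 .
\]
So the counter is never negative, and if Case 5 occurs at all, it never falls below $1$. All uses of Lemma \ref{lem:G} are therefore valid. We conclude that
\[
\sum_i\alpha_iv_i-r\sum_i\alpha_iv_{\pi(i)}=\Psi_n\leq\Psi_0=0 .
\]
Together with Theorem \ref{thm:low}, this gives $W_n=R_n$.

Second, we identify the permutation. Take the instance of Section 3 for a maximizer $\boldsymbol{s}$ of (\ref{eq:R}). Its inefficiency is at most $W_n=R_n$, so the rematching used there is optimal and the inefficiency equals $R_n$. The products of the rematched pairs are $\gamma_0=m_1$ and $\gamma_k=s_km_{k+1}/m_k$ for $1\leq k<n$. They are nonincreasing, since $\gamma_0\geq\gamma_1$ and
\[
\gamma_k\geq\frac{m_{k+1}}2\geq\frac{2s_{k+1}s_{k+2}}{m_{k+1}}\geq\gamma_{k+1}\qquad(1\leq k\leq n-2).
\]
In an optimal matching any two pairs are ordered coordinatewise. So in this order both the CTRs and the values are nonincreasing, and we may give index $k+1$ to the slot and the advertiser with product $\gamma_k$. The head of $P_k$ then has index $k^-$ and its tail has index $k^+$. Thus the permutation is $\zeta_n$.

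The statements on expressive GSP follow from Lemma \ref{lem:expr} and Theorem \ref{thm:low}.
\end{proof}

\end{document}
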